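# Size-Independent Nash Equilibrium Learning in Monotone Network Games with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In a locally coupled network game, the work that a player does in one round is independent of the number $N$ of players, but the number of rounds it needs may not be. This paper classifies bounded-degree networks by the time an individual player needs to learn its equilibrium decision in monotone games with unknown parameters and noisy payoffs. Play can converge to an $\varepsilon$-Nash equilibrium at a speed independent of $N$, for every $\varepsilon>0$, if and only if the networks do not contain arbitrarily deep binary trees with boundedly subdivided edges. Otherwise the optimal time on a subgraph-closed class is $\Theta(\log N)$. For exact equilibria of strongly monotone games, the criterion is subexponential volume growth, which is strictly more restrictive. When it fails, the optimal time is polynomial in $N$. One distributed algorithm attains all the upper bounds. It combines least-squares estimation with a proximal iteration subject to dry friction.

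## 1. Introduction

Network games describe decision-makers whose payoffs depend on a few neighbors, such as firms in overlapping markets or contributors to a local public good. Monotonicity of the pseudo-gradient is a standard condition for analyzing and computing their equilibria (Parise and Ozdaglar, 2019). When payoffs are noisy and contain unknown parameters, the players must estimate the game while they solve it.

Convergent schemes for this task include those of Meigs et al. (2019) and Lei and Shanbhag (2020). Our starting point is Huang and Hu (2022), who combine a proximal-point iteration with an ordinary least squares estimator (OLSE) and prove almost-sure convergence. They adopt local coupling for its scalability, and they leave open the convergence rate and its dependence on the dimensions of the problem. Their analysis controls the norm of the stacked decision vector. It does not tell us whether a given player must wait longer in a larger network.

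A second line of work studies locality. Decay of sensitivity with distance is known for graph-structured optimization (Rebeschini and Tatikonda, 2019; Shin et al., 2022). Neuman and Tuschmann (2026) and Cirant and Redaelli (2026) give sufficient conditions under which distant players can be ignored in stochastic games. Hirvonen et al. (2021) derive logarithmic lower bounds for pure equilibria of discrete graphical games from distributed computing. Closest in spirit, Hutchcroft et al. (2026) show that amenability characterizes the networks on which a coordination game can be played locally with small average inefficiency.

In this paper, we ask on which networks *every* monotone game can be learned at a speed that is uniform over the players and independent of $N$. The limit must be an approximate equilibrium for all players, with no exceptional set. Call a binary tree whose edges are subdivided a bounded number of times a *hierarchy*. Theorem 9 gives the following optimal learning times.

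| Class of networks | $\varepsilon$-equilibrium, monotone games | Exact equilibrium, strongly monotone games |
|---|---|---|
| Subexponential growth | $O(1)$ | $O(1)$ |
| Exponential growth, no deep hierarchies | $O(1)$ | $N^{\Theta(1)}$ |
| Arbitrarily deep hierarchies | $\Theta(\log N)$ | $N^{\Theta(1)}$ |

All three cases occur. The main difficulty is the bound $O(1)$ in the middle row. Decay of sensitivity fails there, because many weak influences from distant players can add up to a strong one. Cutting the network into small pieces is not enough either: finite trees can be cut in this way, yet they belong to the last row. We use the tolerance $\varepsilon$ to give the players a small dry friction, which erases weak influences completely. An influence that survives must remain strong throughout its journey, and we show that this requires a hierarchy.

Several ingredients have precedents. Accumulating penalties around earlier iterates follows Allen-Zhu (2018), whose penalties are quadratic. Dry friction is known to cause convergence in finite time (Adly and Attouch, 2020), and local energy inequalities are a classical route to finite propagation (Antontsev et al., 2002). The absence of deep hierarchies is a graph version of supramenability (Kellerhals et al., 2013). The upper bound for exact equilibria uses the familiar decay of sensitivity. To our knowledge, the hierarchy criterion for learning and the classification are new. All proofs are in the appendix.

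*Basic Notations:* $\|\cdot\|$ is the Euclidean norm, and $[a;b]$ is a vertical stack. The indicator function and normal cone of a convex set $X$ are $\iota_X$ and $N_X$. In a graph, $i\sim j$ denotes adjacency, $B(v,r)$ is the ball of radius $r$, and $B(v,\infty)$ is the component of $v$. For a vertex set $A$, let $\partial A=\{(i,j): i\in A,\ j\notin A,\ i\sim j\}$. A subscript indicates the graph when needed.

## 2. Preliminaries of Monotone Locally Coupled Network Games

### 2.1 Formulation of the Game

The players are the vertices of an undirected graph $G$. Player $i$ chooses $x_i\in\mathcal X_i\subseteq\mathbb R^{n_i}$, and $x_i^+$ stacks the decisions of its neighbors. Its realized cost $J_i(x_i;s_i)$ depends on the aggregate
$$s_i=\langle w_i^*,[1;x_i^+]\rangle+\xi_i$$
and has expected value $\mathbb J_i(x_i;x_i^+,w_i^*)$. The player knows the function $\mathbb J_i$, the set $\mathcal X_i$, and a set $\mathcal W_i$ containing the unknown parameter $w_i^*$. As in Huang and Hu (2022), it observes $x_i^+$ and recovers $s_i$ from its realized cost.

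Write $F_i(x;w_i)=\nabla_{x_i}\mathbb J_i(x_i;x_i^+,w_i)$ and $F_i(x)=F_i(x;w_i^*)$. The pseudo-gradient is $F=[F_i]_i$, defined on $\mathcal X=\prod_i\mathcal X_i$. We fix *structural constants* $\Delta\ge3$, $\bar n\ge1$, $L\ge1$ and $r_0\in(0,1/2]$, and put $\Lambda=L(\Delta+1)$.

**Assumption 1 (Networks).** $G$ belongs to a class $\mathfrak G$ of finite graphs of maximum degree at most $\Delta$, closed under isomorphisms and subgraphs.

**Assumption 2 (Feasible Sets).** The sets $\mathcal X_i$ and $\mathcal W_i$ are convex and compact, and $n_i\le\bar n$. The set $\mathcal X_i$ lies in the unit ball and contains a ball of radius $r_0$ with center $p_i$.

**Assumption 3 (Local Objectives).** For a function $f$ on $\mathcal X$, let $[f]_i$ be the least constant such that $\|f(x)-f(x')\|\le[f]_i\sum_{j\in B(i,1)}\|x_j-x_j'\|$. For all $w,w'\in\mathcal W_i$:

(i) $[F_i(\cdot;w)]_i\le L$;

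(ii) the difference $E=F_i(\cdot;w)-F_i(\cdot;w')$ satisfies $\max\{\sup_x\|E(x)\|,[E]_i\}\le L\|w-w'\|$.

**Assumption 4 (Monotonicity).** For a given $\mu\in[0,1]$, we have $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ on $\mathcal X$.

**Assumption 5 (Noise).** For each $i$, the noises $\xi_i^{(k)}$ in rounds $k=1,2,\dots$ are independent, have mean zero, and satisfy $|\xi_i^{(k)}|\le2$. The array of noises is independent of the players' random draws.

Assumption 3 covers linear-quadratic games with bounded coefficients. Assumption 4 concerns only the true parameters, and it makes each true objective convex in the player's own decision.

A profile $x\in\mathcal X$ is an *$\varepsilon$-stochastic Nash equilibrium* ($\varepsilon$-SNE) if no player can lower its expected cost by more than $\varepsilon$ through a unilateral deviation. When $\mu>0$, there is a unique exact SNE $x^*$, characterized by $-F_i(x^*)\in N_{\mathcal X_i}(x_i^*)$ for all $i$.

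### 2.2 Learning Rules and Learning Times

Under a *learning rule*, each player uses its past observations to choose, in round $k$, a decision $x_i^{(k)}\in\mathcal X_i$ and a message for each neighbor. It then receives its neighbors' decisions and messages, and observes $s_i^{(k)}$. Rules may be randomized. Fix a tolerance $\alpha\in(0,1/10]$.

**Definition.** A rule *learns an $\varepsilon$-SNE* on $G$ if, in every game on $G$ satisfying the assumptions, $x^{(k)}$ converges almost surely to a possibly random $\varepsilon$-SNE $x^\infty$. Its *learning time* is the least $K\ge1$ such that
$$\mathbb P\Big(\sup_{k\ge K}\|x_i^{(k)}-x_i^\infty\|>\alpha\Big)\le\alpha$$
for every player $i$ in every such game.

Take the best learning time on each $G\in\mathfrak G$ with at most $N$ vertices, and maximize over these graphs. We denote the result by $T_{\rm app}(N)$ when $\varepsilon>0$ and $\mu=0$, and by $T_{\rm ex}(N)$ when $\varepsilon=0$ and $\mu>0$.

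Our lower bounds allow the players to know $G$ and to share randomness. Our size-independent rules use private randomness only. Their design depends on $\mathfrak G$, the structural constants, and $\varepsilon$ or $\mu$, but not on $G$ or $N$.

### 2.3 Growth and Hierarchies

Let $V(r)$ be the largest size of a ball of radius $r$ in a member of $\mathfrak G$, so that $V(r)\le\Delta^{r+1}$. Since $V$ is submultiplicative,
$$h_0:=\lim_{r\to\infty}r^{-1}\log V(r)=\inf_{r\ge1}r^{-1}\log V(r).$$
The class has *subexponential growth* if $h_0=0$, and *exponential growth* otherwise.

**Definition.** An *$(\ell,H)$-hierarchy* is a complete binary tree of depth $H$ in which each edge has been replaced by a path of length between $1$ and $\ell$. The class $\mathfrak G$ is *hierarchy-free* if, for each $\ell$, it contains $(\ell,H)$-hierarchies for only finitely many $H$.

An $(\ell,H)$-hierarchy forces $V(\ell H)\ge2^H$. Hence classes of subexponential growth are hierarchy-free. The converse fails.

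**Example.** In the infinite binary tree, replace each edge between generations $n-1$ and $n$ by a path of length $1+\nu_2(n)$, where $2^{\nu_2(n)}$ is the largest power of two dividing $n$. Let $\mathfrak G$ consist of the finite subgraphs of this tree. Generation $n$ is within distance $2n$ of the root, so the growth is exponential.

Deleting the replacement paths longer than $\ell$ leaves pieces with fewer than $2^{2^\ell}$ original vertices. In an $(\ell,H)$-hierarchy, the $2^{H-1}-1$ branch vertices on one side of the root have degree three, so they are original vertices. They are linked by paths of length at most $\ell$, so they lie in one piece. Thus $H\le2^\ell+1$, and $\mathfrak G$ is hierarchy-free.

We need two geometric facts, both proved in Appendix A.

**Lemma 1.** Let $\mathfrak G$ be hierarchy-free. For each $c>0$ there is a least integer $R_F(c)\ge 0$ such that every ball of radius $R_F(c)$ in a member of $\mathfrak G$ contains a nonempty set $A$ with $|\partial A|<c|A|$.

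**Lemma 2.** Let $\mathfrak G$ be hierarchy-free. For each $\eta>0$ there are an integer $M$ and an $M$-round protocol, using only private randomness, with the following property. On every $G\in\mathfrak G$ it selects a set $S$ such that all components of $G-S$ have at most $M$ vertices and $\mathbb P(v\in S)\le\eta$ for every $v$.

### 2.4 Distributed Solution via a Proximal Iteration with Friction

The algorithm runs in stages $m=1,2,\dots$. Stage $m$ produces a *pivot* $z^{(m)}\in\mathcal X$, starting from $z_i^{(0)}=p_i$. Given friction levels $\delta_l\ge0$, player $i$ uses the penalty
$$\psi_i^{(m)}(y)=\iota_{\mathcal X_i}(y)+\sum_{l=1}^{m-1}\delta_l\|y-z_i^{(l)}\|.$$
The norms are not squared, so even an arbitrarily small move away from an earlier pivot meets a fixed resistance.

> **Subroutine 1: Equilibrium Seeking in Stage $m$**
>
> *Available variables:* estimates $\hat w_i$, a set $S_m$ of paused players, an accuracy $\gamma_m\in(0,1]$, and an iteration count $I_m$.
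>
> Set $y^0=z^{(m-1)}$ and $\tau_m=\gamma_m/(32\Lambda^2)$. For $t=0,\dots,I_m-1$, neighbors exchange their iterates. Paused players keep $y_i^{t+1}=y_i^t$, and the others compute
> $$y_i^{t+1}=\arg\min_y\Big\{\psi_i^{(m)}(y)+\Big\langle F_i(y^t;\hat w_i)+\frac{\gamma_m}{4}y_i^t,\,y\Big\rangle+\frac{\|y-y_i^t\|^2}{2\tau_m}\Big\}.$$
> *Return:* $z^{(m)}=y^{I_m}$.

Call player $i$ *$m$-accurate* if
$$\operatorname{dist}\big(0,\ F_i(z^{(m)})+\partial\psi_i^{(m)}(z_i^{(m)})\big)\le\gamma_m.$$
This condition refers to the true game. Below, $C_1$ and $C_2$ depend only on the structural constants.

**Lemma 3.** Let $\mathcal C$ be a component of $G-S_m$ with at most $M$ vertices. Suppose that $\|\hat w_i-w_i^*\|\le\gamma_m/(8\Lambda)$ for all $i\in\mathcal C$, and that $I_m\ge C_1\gamma_m^{-2}\log(2M/\gamma_m)$. Then every player in $\mathcal C$ is $m$-accurate.

To learn an $\varepsilon$-SNE with $\varepsilon\in(0,1]$, we choose
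$$\delta_m=\varepsilon4^{-m},\qquad\gamma_m=\delta_m/6.\tag{1}$$
For a hierarchy-free class we also define the nondecreasing radii
$$R_m=1+R_F\big(\delta_m^2/(144L^2\Delta)\big).\tag{2}$$
The next result is the central step. Accuracy in a bounded neighborhood fixes a player's pivot exactly, whatever the more distant players estimate or do.

**Theorem 4.** Suppose Assumptions 1–4 and (1) hold, and let $m<m'$. Let $R=\infty$, or let $\mathfrak G$ be hierarchy-free and $R=R_m$. If every player in $B(v,R)$ is both $m$-accurate and $m'$-accurate, then $z_v^{(m')}=z_v^{(m)}$.

Lemma 3 and Theorem 4 are proved in Appendix B.

## 3. Parameter Learning Model

We use the feasibility-preserving perturbation employed by Huang and Hu (2022), with an amplitude that decreases from stage to stage.

> **Subroutine 2: Parameter Estimation in Stage $m$**
>
> In each of $K_m$ rounds, player $i$ draws a fresh uniform vector $\zeta_i\in\{-1,1\}^{n_i}$ and plays
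> $$x_i=(1-2^{-m})z_i^{(m-1)}+2^{-m}\big(p_i+r_0\zeta_i/\sqrt{n_i}\big).$$
> *Return:* a minimizer $\hat w_i\in\mathcal W_i$ of the sum of $(s_i-\langle w_i,[1;x_i^+]\rangle)^2$ over these rounds.

These decisions are feasible and lie within $2^{1-m}$ of $z_i^{(m-1)}$. The following standard estimate is proved in Appendix C.

**Lemma 5.** If $\beta\in(0,1)$ and $K_m\ge C_24^m\gamma_m^{-2}\log(2/\beta)$, then $\mathbb P(\|\hat w_i-w_i^*\|>\gamma_m/(8\Lambda))\le\beta$ for every $i$.

## 4. Learning Dynamics and Convergence Analysis

The two subroutines are combined as follows.

> **Algorithm 3: Distributed Learning with Friction**
>
> In each stage $m=1,2,\dots$:
> 1. Run Subroutine 2.
> 2. Select the paused set $S_m$, using fresh randomness.
> 3. Run Subroutine 1.
>
> During steps 2 and 3, player $i$ plays $z_i^{(m-1)}$.

Given accuracies $\gamma_m$, radii $R_m$ and size bounds $M_m$, set
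$$I_m=\lceil C_1\gamma_m^{-2}\log(2M_m/\gamma_m)\rceil,\qquad K_m=\lceil C_24^m\gamma_m^{-2}\log(2^{m+2}M_m)\rceil.\tag{3}$$
We use three schedules.

- **(A) Subexponential growth.** Nobody pauses, and $M_m$ is the least positive integer with $M_m\ge V(R_m+I_m+1)$. It exists because $I_m$ is logarithmic in $M_m$.
- **(B) Hierarchy-free classes.** The set $S_m$ and the bound $M_m$ come from Lemma 2 with $\eta=2^{-m-1}/V(R_m)$.
- **(C) Arbitrary classes.** Nobody pauses, $R_m=\infty$, and $M_m=N$, a known bound on the number of players.

Under (A) and (B), the length of each stage is independent of the network. The next two theorems are proved in Appendix D.

**Theorem 6.** Suppose Assumptions 1–5 hold and $\varepsilon\in(0,1]$. Run Algorithm 3 with (1) and any applicable schedule, using the radii (2) under (A) and (B). Then it learns an $\varepsilon$-SNE. For each player $v$ and each $m$, with probability at least $1-2^{1-m}$, the pivot of $v$ never changes after stage $m$. The resulting learning time is:

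(i) bounded independently of $N$ if $\mathfrak G$ is hierarchy-free;

(ii) $O(\varepsilon^{-2}\log(2/\varepsilon))$ if $V$ is bounded by a polynomial;

(iii) $O(\varepsilon^{-2}\log(2N/\varepsilon))$ for every $\mathfrak G$.

Bound (ii) is optimal up to the logarithm even for one player. With cost $(2+x)s$ on $[-1,1]$ and $s\in\{-1,1\}$ of mean $\pm2\varepsilon$, that player must identify the sign of the mean, which takes $\Omega(\varepsilon^{-2})$ observations.

**Theorem 7.** Suppose Assumptions 1–5 hold with a fixed $\mu>0$. With zero friction and suitable $\gamma_m$ and $R_m$, Algorithm 3 learns the exact SNE. Its learning time is bounded independently of $N$ under (A), and is $O(N\log N)$ under (C).

The lower bounds concern a single network and use only scalar, strongly monotone, linear-quadratic games.

**Theorem 8.** Let $G$ have maximum degree at most $\Delta$.

(i) Suppose $G$ contains an $(\ell,H)$-hierarchy and $\varepsilon\le1/(2592\ell^2)$. Every rule that learns an $\varepsilon$-SNE of the monotone games on $G$ has learning time greater than $k$ whenever $\Delta^{k+\ell+1}<3^{\lfloor H/2\rfloor}$. This holds even if there is no noise and every player knows its own parameters.

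(ii) Suppose some vertex has at least $e^{hr}$ vertices at distance exactly $r\ge1$, where $h>0$, and let $0<\mu\le1-e^{-h/8}$. Every rule that learns the exact SNE has learning time greater than $e^{hr/4}/4$. This holds even if the noises are independent across players and all observations are made public at once.

The proof of (ii) applies to any estimate of $x^*$ computed from the observations. It therefore also limits the iterates of Huang and Hu (2022). Combining the bounds gives our main result.

**Theorem 9.** For every class $\mathfrak G$ satisfying Assumption 1, the following hold.

(i) If $\mathfrak G$ is hierarchy-free, then $T_{\rm app}(N)=O(1)$ for every $\varepsilon\in(0,1]$. Otherwise, $T_{\rm app}(N)=\Theta(\log N)$ for every sufficiently small fixed $\varepsilon>0$.

(ii) If $\mathfrak G$ has subexponential growth, then $T_{\rm ex}(N)=O(1)$ for every $\mu\in(0,1]$. Otherwise, there is $c>0$ such that $T_{\rm ex}(N)$ is both $\Omega(N^c)$ and $O(N\log N)$ for every sufficiently small fixed $\mu>0$.

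Theorems 8 and 9 are proved in Appendix E. Closure under subgraphs is needed only to express the lower bounds in terms of $N$. Since Theorem 8 applies to individual graphs, an arbitrary bounded-degree family has bounded learning times for all $\varepsilon$, or for all $\mu$, exactly when its subgraph closure meets the corresponding criterion.

## 5. Conclusion and Future Directions

Local coupling and strong monotonicity do not by themselves make learning independent of network size. For approximate equilibria, deep hierarchies are the only obstruction. For exact equilibria, the obstruction is exponential growth, and its cost is polynomial. On networks between these two conditions, any fixed tolerance $\varepsilon$ reduces the learning time from polynomial to constant.

Several questions remain open. The constant in Theorem 6(i) comes from compactness arguments and is not explicit. Our guarantee bounds the settling time of each player in probability. We do not know whether, without noise, every hierarchy-free class admits one size-independent deadline by which all players surely settle. Unbounded degrees, nonsmooth objectives and coupled constraints are also outside the present analysis.

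## Appendix

### A. Geometry of Hierarchy-Free Networks

The Cheeger constant of an infinite graph is $\inf|\partial A|/|A|$ over finite nonempty vertex sets. We use the theorem of Benjamini and Schramm (1997): *an infinite bounded-degree graph with positive Cheeger constant contains an infinite tree with positive Cheeger constant.* For bounded degrees, positivity does not depend on whether boundary edges or boundary vertices are counted.

**Proof of Lemma 1.** Suppose the claim fails for some $c$. Then there are rooted members of $\mathfrak G$ in which all subsets of larger and larger balls satisfy $|\partial A|\ge c|A|$. There are finitely many balls of each radius, so a diagonal argument gives a connected limit graph. Its finite subgraphs belong to $\mathfrak G$, and all its finite sets satisfy the same inequality. It is therefore infinite and contains a tree with Cheeger constant $c'>0$.

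Root this tree, and call a vertex *essential* if it has infinitely many descendants. Consider a downward path of $t$ essential vertices, each with exactly one essential child. Together with the finite branches attached to it, this path is a finite set with at most two boundary edges in the tree. Hence $t\le2/c'$.

Every essential vertex thus leads, within $2/c'$ downward steps, to a vertex with at least two essential children. This produces $(\lfloor2/c'\rfloor+1,H)$-hierarchies for all $H$, a contradiction. ∎

For a random set $S$ designed with knowledge of $G$, the conclusion of Lemma 2 follows from Lemma 1 and results of Romero et al. (2019) and Elek (2021). We need a single local protocol. Its construction adapts the passage from measurewise to topological amenability (Anantharaman-Delaroche and Renault, 2000), rounding by correlated sampling (as in Elek and Timár, 2024), and local simulation of greedy algorithms (Nguyen and Onak, 2008).

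**Proof of Lemma 2.** *Step 1: reduction to an average.* Let $\Omega$ be the set of isomorphism classes of triples $(\Gamma,\chi,o)$ of the following kind. The graph $\Gamma$ is connected and possibly infinite, its finite subgraphs belong to $\mathfrak G$, and $o$ is a root. For each $r\ge1$, the coloring $\chi_r$ takes values in $\{1,\dots,\Delta^{r+1}\}$ and distinguishes distinct vertices at distance at most $r$.

The *$r$-view* of $o$ is $B(o,r)$ with the colorings $\chi_1,\dots,\chi_{2r}$. There are finitely many $r$-views for each $r$, and the views generate a compact metrizable topology on $\Omega$. The colors name the vertices of a view uniquely. Moving the root gives a different point of $\Omega$.

A *kernel* assigns to each point of $\Omega$ a probability vector $\kappa_o$ on the vertices. It is *local* if, for some $r$, it is supported on $B(o,r)$ and determined by the $r$-view. Put
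$$\Phi_\kappa=\sum_{u\sim o}\|\kappa_o-\kappa_u\|_1.$$
We claim that some local kernel satisfies $\Phi_\kappa<\eta/2$ everywhere.

Local kernels form a convex set. For these kernels, $\Phi_\kappa$ is continuous on $\Omega$ and convex in $\kappa$. If the claim failed, we could separate the convex set $\{f\in C(\Omega):f\ge\Phi_\kappa\text{ for some local }\kappa\}$ from the open convex set $\{f:f<\eta/2\}$. This would give a probability measure $\pi$ with $\int\Phi_\kappa\,d\pi\ge\eta/2$ for all local $\kappa$. We show that no such $\pi$ exists.

*Step 2: weights.* For each unordered pair of $\chi_2$-colors, define an involution of $\Omega$. It moves the root across the incident edge with those endpoint colors if there is one, and otherwise does nothing. Let $J$ be the number of these involutions, and let $P$ average their push-forwards. Set
$$\nu=\sum_{n\ge0}2^{-n-1}P^n\pi.$$
Then $\pi\le2\nu$, and $\sigma_*\nu\le2J\nu$ for each involution $\sigma$.

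Thus $\nu$ is quasi-invariant under moving the root, which is a countable Borel equivalence relation. Its Radon–Nikodym cocycle (Kechris and Miller, 2004, Section 8) gives positive Borel weights $\varrho_o(u)$ on an invariant set of full measure. They satisfy $\varrho_o(u)\varrho_u(v)=\varrho_o(v)$ and
$$\int\sum_u f(o,u)\,d\nu=\int\sum_u f(u,o)\varrho_o(u)\,d\nu\tag{4}$$
for every nonnegative Borel function $f$ of doubly rooted colored graphs. The bound on $\sigma_*\nu$ gives $|\log\varrho_u(v)|\le\log(2J)$ for $u\sim v$.

Fix $b>0$, and draw $t$ uniformly from $[0,b)$. Form $\Gamma_t$ by deleting each edge whose endpoints have different values of $\lfloor(\log\varrho_o(\cdot)+t)/b\rfloor$. By the cocycle identity, the law of $\Gamma_t$ does not depend on the root. Each edge is deleted with probability at most $\log(2J)/b$. Within a component of $\Gamma_t$, the weights differ by a factor of at most $e^b$.

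*Step 3: tiles.* Fix $c>0$ and put $R=R_F(c)$. Lemma 1 also applies to subgraphs of $\Gamma$, since it involves only balls of radius $R+1$.

Cycle through the colors of $\chi_{2R+1}$. At its turn, each remaining vertex of the current color removes a nonempty *tile* $A$ from its $R$-ball, with $|\partial A|<c|A|$. The ball and the boundary are taken in what remains of $\Gamma_t$, and ties are broken by colors. Tiles removed simultaneously are disjoint and nonadjacent. After $\Delta^{R+1}$ cycles no vertex remains. Given $\Gamma_t$, this tiling is Borel and independent of the root.

Charge each edge of $\Gamma_t$ between different tiles to the tile removed first. Let each endpoint of that edge spread one unit of mass uniformly over the charged tile. Every vertex receives at most $2c$, all of it from its own component of $\Gamma_t$. Apply (4) to the expected mass sent. The expected number of such edges at the root, averaged over $\nu$, is then at most $2ce^b$.

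Let $\kappa_o$ be the expectation over $t$ of the uniform distribution on the tile of $o$. Then $\|\kappa_o-\kappa_u\|_1$ is at most twice the probability that $o$ and $u$ lie in different tiles. Consequently,
$$\int\Phi_\kappa\,d\nu\le2\Delta\log(2J)/b+4ce^b.$$
Choose $b$, and then $c$, so that the right side is less than $\eta/4$.

This kernel is supported on $B(o,2R)$. Its conditional expectations given the $r$-views, for $r\ge2R$, are local kernels; on null views use the point mass at the root. They converge to $\kappa$ in $L^1(\nu)$. Since $\sigma_*\nu\le2J\nu$, the integrals of $\Phi$ converge as well. As $\pi\le2\nu$, some local kernel has $\int\Phi\,d\pi<\eta/2$. This proves the claim of Step 1.

*Step 4: the protocol.* Fix a local kernel of radius $r$ with $\Phi_\kappa<\eta/2$. On $G$, the players draw independent uniform priorities, which also serve as identifiers. Greedy coloring in order of priority defines all the colorings $\chi_j$.

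Each vertex $a$ also draws an independent unit exponential variable $E_a$. The *leader* of $v$ is the minimizer of $E_a/\kappa_v(a)$. Given the colors, neighbors $u,v$ both choose a vertex $a$ in their common support with probability
$$\Big(\sum_{a'}\max\Big\{\frac{\kappa_u(a')}{\kappa_u(a)},\frac{\kappa_v(a')}{\kappa_v(a)}\Big\}\Big)^{-1}\ge\frac{\min\{\kappa_u(a),\kappa_v(a)\}}{1+d},$$
where $d=\|\kappa_u-\kappa_v\|_1/2$. They therefore agree with probability at least $(1-d)/(1+d)\ge1-2d$.

Let $S^0$ consist of the vertices that have a neighbor with a different leader. Then $\mathbb P(v\in S^0)\le\eta/2$. Each component of $G-S^0$ has a single leader, so it has at most $\Delta^{r+1}$ vertices.

Whether $v\in S^0$ depends only on the exponential variables and on $\chi_1,\dots,\chi_{2r}$ in $B(v,r+1)$. These colors are found by following chains of earlier and earlier vertices, with steps of length at most $2r$. The probability that such a chain with $s$ steps starts in $B(v,r+1)$ is at most $\Delta^{r+2}\Delta^{(2r+1)s}/s!$. Choose $s$ to make this at most $\eta/2$.

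Each player inspects its ball of radius $r+1+2rs$. It joins $S$ if it finds such a chain or finds that it belongs to $S^0$. Then $S\supseteq S^0$ and $\mathbb P(v\in S)\le\eta$. Take $M$ to bound both the number of rounds and $\Delta^{r+1}$. ∎

### B. Analysis of the Iteration with Friction

**Proof of Lemma 3.** Drop the index $m$. The neighbors of $\mathcal C$ outside $\mathcal C$ are paused. On $\mathcal C$, the subroutine is therefore a forward-backward iteration for the operator
$$\mathcal A(y)=\big[F_i(y;\hat w_i)+\gamma y_i/4\big]_{i\in\mathcal C},$$
with all other coordinates held fixed.

By Assumption 3, the difference between the estimated and true pseudo-gradients on $\mathcal C$ is $\gamma/8$-Lipschitz. Hence $\mathcal A$ is $\gamma/8$-strongly monotone and $2\Lambda$-Lipschitz. Proximal maps are nonexpansive, so one step multiplies squared distances by at most
$$1-\tau\gamma/4+4\tau^2\Lambda^2=1-\gamma^2/(256\Lambda^2).$$
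It follows that
$$d:=\|y_{\mathcal C}^I-y_{\mathcal C}^{I-1}\|\le2\sqrt M\exp\big(-(I-1)\gamma^2/(512\Lambda^2)\big).$$

The last step gives $(y_i^{I-1}-y_i^I)/\tau-\mathcal A_i(y^{I-1})\in\partial\psi_i(y_i^I)$. Also, $\|\mathcal A_i(y^I)-F_i(y^I)\|\le\gamma/8+\gamma/4$. The distance in the definition of accuracy is thus at most $(\tau^{-1}+2\Lambda)d+3\gamma/8$. This is at most $\gamma$ when $C_1$ is large enough. ∎

We next record a local form of monotonicity. For $x,x'\in\mathcal X$, put $D_i=\|x_i-x_i'\|\le2$. For every vertex set $A$,
$$\sum_{i\in A}\langle F_i(x)-F_i(x'),x_i-x_i'\rangle\ge\mu\sum_{i\in A}D_i^2-L\sum_{(i,j)\in\partial A}D_iD_j.\tag{5}$$
To see this, let $x''$ equal $x$ on $A$ and $x'$ elsewhere. Apply Assumption 4 to $x''$ and $x'$. Then use $\|F_i(x)-F_i(x'')\|\le L\sum_{j\sim i,\,j\notin A}D_j$ for $i\in A$.

**Proof of Theorem 4.** Put $x=z^{(m')}$ and $x'=z^{(m)}$, and let $i\in B(v,R)$. By $m$-accuracy, there is $g_i'\in\partial\psi_i^{(m)}(x_i')$ with
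$$\|F_i(x')+g_i'\|\le\delta_m/6.$$
The penalty $\psi_i^{(m')}$ is the sum of $\psi_i^{(m)}$, the term $\delta_m\|\cdot-x_i'\|$, and a convex function with Lipschitz constant at most $\sum_{l>m}\delta_l=\delta_m/3$. By $m'$-accuracy and the sum rule, there are $g_i\in\partial\psi_i^{(m)}(x_i)$ and a vector $u_i$ such that
$$\langle u_i,x_i-x_i'\rangle=D_i,\qquad\|F_i(x)+g_i+\delta_mu_i\|\le\delta_m/2.$$
Subtract the two residuals and take the inner product with $x_i-x_i'$. Monotonicity of $\partial\psi_i^{(m)}$ gives
$$\langle F_i(x)-F_i(x'),x_i-x_i'\rangle\le-\delta_mD_i/3.$$
With $\theta=\delta_m/(3L)$, inequality (5) now yields
$$\theta\sum_{i\in A}D_i\le\sum_{(i,j)\in\partial A}D_iD_j\qquad\text{for all }A\subseteq B(v,R).\tag{6}$$
If $R=\infty$, take $A$ to be the component of $v$. Its boundary is empty, so $D_v=0$.

Now let $R=R_m$, and suppose $D_v>0$. Taking $A=\{v\}$ in (6) gives a neighbor $u$ with $D_u\ge\theta/\Delta$. Let $\Gamma\in\mathfrak G$ be the subgraph induced by $\{i:D_i\ge\theta/(2\Delta)\}$. It contains $u$.

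Consider any $A\subseteq B_\Gamma(u,R-1)\subseteq B(v,R)$. In (6), the edges from $A$ to vertices outside $\Gamma$ contribute at most $(\theta/2)\sum_{i\in A}D_i$. Every other boundary edge contributes at most $4$. Therefore
$$4|\partial_\Gamma A|\ge\frac\theta2\sum_{i\in A}D_i\ge\frac{\theta^2}{4\Delta}|A|.$$
All subsets of $B_\Gamma(u,R-1)$ thus satisfy $|\partial_\Gamma A|\ge\delta_m^2|A|/(144L^2\Delta)$. By (2), this contradicts Lemma 1. ∎

### C. Error Bound for the OLSE

**Proof of Lemma 5.** In round $k$ of the subroutine, let $\phi_k$ stack the number $1$ and the signs drawn by the neighbors of $i$. The regressor is $Q\phi_k$, where
$$Q=\begin{bmatrix}1&0\\a&Z\end{bmatrix}.$$
Here $\|a\|\le\sqrt\Delta$, and $Z$ is diagonal with entries at least $2^{-m}r_0/\sqrt{\bar n}$. The matrix $Q$ is fixed during the stage, and $\|Q^{-1}\|\le C2^m$, where $C$ depends only on the structural constants.

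Set $b=Q^\top(\hat w_i-w_i^*)$, $\Sigma=K_m^{-1}\sum_k\phi_k\phi_k^\top$, and $g=K_m^{-1}\sum_k\xi_i^{(k)}\phi_k$. Comparing the least-squares objective at $\hat w_i$ and at $w_i^*$ gives $b^\top\Sigma b\le2\langle g,b\rangle$.

We have $\mathbb E\Sigma=I$ and $\mathbb Eg=0$, in dimension at most $1+\Delta\bar n$. Apply Hoeffding's inequality to each entry. For $C_2$ large enough, with probability at least $1-\beta$,
$$\Sigma\succeq I/2\qquad\text{and}\qquad\|g\|\le\frac{2^{-m}\gamma_m}{32C\Lambda}.$$
On this event $\|b\|\le4\|g\|$, and hence $\|\hat w_i-w_i^*\|\le\gamma_m/(8\Lambda)$. ∎

### D. Convergence of the Learning Dynamics

Let $\mathcal E_m(v)$ be the event that all players in $B(v,R_m)$ are $m$-accurate. We first show that, under each schedule,
$$\mathbb P(\mathcal E_m(v))\ge1-2^{-m}.\tag{7}$$
By (3) and Lemma 5, all estimates in any fixed set of at most $M_m$ players meet the requirement of Lemma 3, except with probability at most $2^{-m-1}$. Under (C), this proves (7).

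Under (B), the ball $B(v,R_m)$ meets $S_m$ with probability at most $2^{-m-1}$. Otherwise it lies in one component of $G-S_m$, of size at most $M_m$. The set $S_m$ is independent of the estimates. Conditioning on it and applying Lemma 3 proves (7).

Under (A), compare the actual run with one in which all players outside $B(v,R_m+I_m+1)$ pause. Lemma 3 applies to that ball, which has at most $M_m$ vertices. A discrepancy between the runs travels one edge per iteration, so their outputs agree on $B(v,R_m+1)$. These outputs determine accuracy on $B(v,R_m)$, and (7) follows.

By (7), all events $\mathcal E_{m'}(v)$ with $m'\ge m$ hold together with probability at least $1-2^{1-m}$. In particular, almost surely every player is accurate in all sufficiently late stages. Put $m_\alpha=\lceil\log_2(2/\alpha)\rceil$.

**Proof of Theorem 6.** Suppose $\mathcal E_{m'}(v)$ holds for all $m'\ge m$. The radii are nondecreasing, so Theorem 4 gives $z_v^{(m')}=z_v^{(m)}$ for all $m'\ge m$. Thus the pivots are almost surely eventually equal to some profile $x^\infty$.

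Since $\sum_l\delta_l=\varepsilon/3$, accuracy in a late stage gives, for every $i$,
$$\operatorname{dist}\big(0,F_i(x^\infty)+N_{\mathcal X_i}(x_i^\infty)\big)\le\varepsilon/2.$$
The objectives are convex in the players' own decisions, and the feasible sets have diameter at most $2$. Hence $x^\infty$ is an $\varepsilon$-SNE.

In stage $m'+1$, player $v$ plays within $2^{-m'}$ of $z_v^{(m')}$. The actual play therefore converges to $x^\infty$. The learning time is at most one more than the total length of the first $m_\alpha$ stages.

Schedule (B) now gives (i), and schedule (C) with (3) gives (iii). For (ii), use schedule (A). If all balls around a vertex up to radius $R$ satisfy $|\partial A|\ge c|A|$, then $(1+c/\Delta)^R\le V(R)$. Polynomial growth thus implies $R_F(c)=O(c^{-2})$ as $c\to0$. For $m\le m_\alpha$, both $R_m$ and $M_m$ are then bounded by polynomials in $1/\varepsilon$, and (3) gives the stated bound. ∎

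**Proof of Theorem 7.** Set all $\delta_l=0$, and put $D_i=\|z_i^{(m)}-x_i^*\|$. If player $i$ is $m$-accurate, monotonicity of the normal cone gives
$$\langle F_i(z^{(m)})-F_i(x^*),z_i^{(m)}-x_i^*\rangle\le\gamma_mD_i.\tag{8}$$
We choose the parameters so that $D_v\le2^{-m}$ on $\mathcal E_m(v)$.

Under (C), apply (5) and (8) to the component of $v$. The Cauchy–Schwarz inequality gives $D_v\le\gamma_m\sqrt N/\mu$. Take $\gamma_m=\mu2^{-m}/\sqrt N$.

Under (A), let $R=R_m$ be even, and put $U_r=\sum_{i\in B(v,r)}D_i^2$ and $b=L\Delta/2$. Apply (5) and (8) to $B(v,r)$, using $2D_iD_j\le D_i^2+D_j^2$. For $1\le r<R$, this gives
$$\mu U_{r-1}\le\mu U_r\le2\gamma_mV(R)+b(U_{r+1}-U_{r-1}).$$
Solve for $U_{r-1}$ and iterate over $r=1,3,\dots,R-1$. Since $U_R\le4V(R)$,
$$D_v^2\le4V(R)\Big(\frac b{b+\mu}\Big)^{R/2}+\frac{2\gamma_mV(R)}\mu.$$
By subexponential growth, we can choose $R_m$ to make the first term at most $4^{-m}/2$. Then take $\gamma_m=\mu4^{-m}/(4V(R_m))$.

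In both cases, play converges almost surely to $x^*$. With probability at least $1-2^{1-m}$, player $v$ stays within $2^{1-m}$ of $x_v^*$ after stage $m$. Summing the lengths (3) over $m\le m_\alpha$ proves the bounds. ∎

### E. Lower Bounds and the Classification

Both constructions use scalar decisions and the costs
$$J_i(x_i;s_i)=\tfrac12x_i^2+(2-x_i)s_i.$$
The best response is the projection of the mean aggregate $\bar s_i$ onto $\mathcal X_i$.

The interactions run from children to parents in a subtree of $G$. Players outside this subtree have $\bar s_i=0$. The nonzero rows of the interaction matrix $W$ have disjoint supports and a common norm $q<1$, so $\|W\|\le q$. The pseudo-gradient has linear part $I-W$ and is therefore $(1-q)$-strongly monotone. Only the intercepts of the leaves are unknown, and they lie in $[-1,1]$. Assumption 3 holds with $L=1$.

**Proof of Theorem 8(i).** We first remove the effect of shortcuts in $G$. Truncate the hierarchy at depth $2j$, where $j=\lfloor H/2\rfloor$. Call a leaf *bad* if its distance in $G$ from the root is at most $k+\ell$. Recursively, call an even-generation node of the underlying binary tree bad if at least three of its four grandchildren are bad.

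A bad root would require at least $3^j$ bad leaves, but there are at most $\Delta^{k+\ell+1}<3^j$. We can therefore start at the root and repeatedly select two grandchildren that are not bad. The selected paths contain a $(3\ell,j)$-hierarchy. Its root $o$ is within distance $\ell$ of the old root, so all its leaves are farther than $k$ from $o$ in $G$.

On this hierarchy, put $\ell'=3\ell$ and $q=0.9^{1/\ell'}$. Let $\mathcal X_i=[-1,1]$, and let there be no noise. For $\vartheta\in\{-1,1\}$, define
$$\bar s_i=\begin{cases}\vartheta&\text{at a leaf},\\ qx_c&\text{if $i$ has one child $c$},\\ q(x_c+x_{c'})/\sqrt2&\text{if $i$ has two children $c,c'$}.\end{cases}$$
By strong convexity, each decision in an $\varepsilon$-SNE is within $d=\sqrt{2\varepsilon}\le1/(12\ell')$ of the best response.

Let $\vartheta=1$. We claim that every leaf and every branch vertex plays at least $1/2$ in any $\varepsilon$-SNE. This is clear at the leaves. Suppose it holds at the lower ends of the two paths leaving a branch vertex. Each child of that vertex then plays at least $q^{\ell'-1}/2-(\ell'-1)d$. The branch vertex itself plays at least
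$$\sqrt2\big(0.45-(\ell'-1)d\big)-d\ge\sqrt2\,(0.45-1/12)>1/2.$$
This proves the claim. By symmetry, $\vartheta x_o^\infty\ge1/2$ almost surely in both games.

Information travels one edge per round, so $x_o^{(k)}$ has the same law in the two games. In at least one of them, $|x_o^{(k)}-x_o^\infty|\ge1/2$ with probability at least $1/2$. The learning time thus exceeds $k$. ∎

Part (ii) compares two priors with equal means, a standard method for nonsmooth functionals (see Cai and Low, 2011).

**Proof of Theorem 8(ii).** Take a breadth-first tree from the given vertex, and keep only the paths to depth $r$. For a vertex $u$ of this tree, let $t(u)$ be its height and $n(u)$ the number of leaves below it, with $n(u)=1$ at a leaf. Put
$$q=e^{-h/8},\qquad A(u)=q^{t(u)}\sqrt{n(u)}.$$
Let $o$ maximize $A$, and keep only the subtree rooted at $o$. Comparison with the original root gives $A(o)\ge e^{3hr/8}$. With $a=1/A(o)\le1$, we obtain
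$$n(o)a^4=\frac1{q^{2t(o)}A(o)^2}\le e^{-hr/2}.\tag{9}$$

Let $\mathcal X_i=[0,1]$. Each leaf $l$ observes independent aggregates in $\{-1,1\}$ with unknown mean $\vartheta_l\in[-a,a]$. Each internal vertex has the noiseless aggregate
$$s_u=q\sum_{c\text{ child of }u}\sqrt{n(c)/n(u)}\;x_c.$$
By induction on the height, the equilibrium is
$$x_u^*=\frac{q^{t(u)}}{\sqrt{n(u)}}\sum_{l\text{ below }u}\max\{\vartheta_l,0\}.$$
No truncation at $1$ occurs, because this value is at most $A(u)a\le1$.

Under $\mathbb P_0$, let all $\vartheta_l=0$, so that $x_o^*=0$. Under $\mathbb P_1$, let the $\vartheta_l$ be independent and uniform on $\{-a,a\}$. Then $x_o^*$ is the fraction of positive signs, which is at least $1/2$ with probability at least $1/2$. If the learning time is $k$, it follows that
$$\mathbb P_0(x_o^{(k)}>1/4)\le0.1,\qquad\mathbb P_1(x_o^{(k)}>1/4)\ge0.45.\tag{10}$$

Under both laws, $x_o^{(k)}$ is the same randomized function of the leaves' first $k$ observations. The chi-square divergence of these observations under $\mathbb P_1$ from their law under $\mathbb P_0$ satisfies
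$$1+\chi^2=\Big(\frac{(1+a^2)^k+(1-a^2)^k}{2}\Big)^{n(o)}\le\big(\cosh(ka^2)\big)^{n(o)}\le\exp\big(n(o)k^2a^4/2\big).$$
If $k\le e^{hr/4}/4$, then (9) gives $\chi^2\le e^{1/32}-1$. The total variation distance is then at most $\frac12\sqrt{\chi^2}<0.1$, contradicting (10). ∎

**Proof of Theorem 9.** The upper bounds are Theorems 6 and 7.

If $\mathfrak G$ is not hierarchy-free, then for some $\ell$ it contains an $(\ell,H)$-hierarchy for every $H$. This graph has at most $\ell2^{H+1}$ vertices. Taking $H=\lfloor\log_2(N/\ell)\rfloor-1$ in Theorem 8(i) gives $T_{\rm app}(N)=\Omega(\log N)$ for $\varepsilon\le1/(2592\ell^2)$.

Suppose finally that $h_0>0$. Put $h=h_0/2$ and $\rho=\lfloor\log_\Delta N\rfloor-1$. Some ball of radius $\rho$ has at least $e^{h_0\rho}$ vertices. This ball belongs to $\mathfrak G$ and has at most $N$ vertices. For large $N$, one of its spheres, of radius $r\le\rho$, has at least
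$$\frac{e^{h_0\rho}}{\rho+1}\ge e^{h\rho}\ge e^{hr}$$
vertices. That sphere has at most $\Delta^r$ vertices, so $r\ge h\rho/\log\Delta$. For $\mu\le1-e^{-h/8}$, Theorem 8(ii) now gives $T_{\rm ex}(N)=\Omega(N^c)$ with $c=h^2/(4\log^2\Delta)$. ∎
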